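# A Sharp Noise Threshold for the Minimum Entropy of Binary Systems with Known Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albanna, Hillar, Sohl-Dickstein and DeWeese showed that any feasible means and pairwise correlations of $N$ binary units can be reproduced with about $2\log_2N$ bits of entropy. Their lower bounds reach only $\log_2N$. We determine how far their upper bound can be improved when every unit is flipped independently with probability $\varepsilon\le1/2$. In the worst case over such statistics, the minimum entropy is $\log_2N+\log_2\min\{N,\varepsilon^{-2}\}$, up to $O(\log\log N)$ bits. The factor 2 therefore survives noise of rate $N^{-1/2}$. The same threshold holds for correlations up to any fixed order $k\ge2$: the worst-case minimum entropy is $(k-o(1))\log_2N$ if and only if $\varepsilon\le N^{-1/2+o(1)}$. The lower bounds come from systems whose noisy correlations nearly determine a hidden distribution on many states.

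## 1. Introduction

Maximum entropy models fitted to means and pairwise correlations are a standard description of neural populations [1]. To assess how much these measurements constrain a system, Albanna et al. [2] studied the distribution of *least* entropy consistent with them. Counting constraints, as in [3], they bounded its entropy by $\log_2(1+N(N+1)/2)$. For correlations up to order $k$, the same argument gives $k\log_2N+O(1)$.

The familiar lower bounds are about half as large. The bound in [2] never exceeds $\log_2N$. Following Babai [4], Gavinsky and Pudlák [5] showed that $k$-wise independent fair bits need $\lfloor k/2\rfloor\log_2N-O(1)$ bits, which is tight for those statistics. Karloff and Mansour [6] found marginals for which $k$-wise independence requires order $N^k$ states, but large support does not imply large entropy. In the other direction, spectral sparsification [7,8] approximates any correlation matrix with $O(N)$ states. This suggests that the counting bound might be attained only by fragile, noise-free examples.

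We show that it is attained even when nearly $\sqrt N$ units are corrupted in a typical observation, and we give a lower bound for larger noise rates. We then prove that this lower bound is optimal for pairwise statistics, and that it locates the correct threshold at every fixed order. Throughout, the statistics are matched exactly.

### 1.1. Problem Setup

We encode the state $s_i\in\{0,1\}$ of unit $i$ as $x_i=1-2s_i$. Draw $y\in\{\pm1\}^N$ from an arbitrary distribution $p_0$, and obtain $x$ by flipping each coordinate independently with probability $\varepsilon\in[0,1/2]$. We call the law $p$ of $x$ *$\varepsilon$-noisy*, and we put $\rho=1-2\varepsilon$.

The *solution space* of $p$ at order $k$ consists of all distributions, noisy or not, that give each product of at most $k$ coordinates the same mean as $p$. Let $\tilde S_k(p)$ be the least Shannon entropy in this space. We study

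$$
\tilde S_k(N,\varepsilon)=\sup\{\tilde S_k(p):\ p\text{ is }\varepsilon\text{-noisy}\}.
$$

Logarithms are to base 2, the order $k\ge2$ is fixed, and $N$ is large. The constants $C$ and those implied by $O(\cdot)$ depend only on $k$. Polynomials are multilinear unless written otherwise. The spaces of polynomials of degree at most $k$ and $k-1$ have dimensions $d=O(N^k)$ and $D=O(N^{k-1})$. The counting bound is $\tilde S_k(p)\le\log d$.

## 2. Results

Our main result is a *lower bound at every order*.

**Theorem 1.** If $0\le\varepsilon\le(\log N)^{-(k+3)/2}$, then

$$
\tilde S_k(N,\varepsilon)\ge(k-1)\log N+\log\min\Big\{N,\frac{1}{\varepsilon^{2}(\log N)^{k+3}}\Big\}-O(1).\tag{1}
$$

In particular, the counting bound is tight up to $O(1)$ bits whenever $\varepsilon\le N^{-1/2}(\log N)^{-(k+3)/2}$.

For *means and pairwise correlations*, we obtain the whole dependence on noise.

**Theorem 2.** Uniformly for $0\le\varepsilon\le1/2$,

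$$
\tilde S_2(N,\varepsilon)=\log N+\log\min\{N,\varepsilon^{-2}\}+O(\log\log N).\tag{2}
$$

At *every order*, noise above the threshold lowers the minimum entropy.

**Theorem 3.** For $N^{-1/2}\le\varepsilon\le1/2$,

$$
\tilde S_k(N,\varepsilon)\le k\log N-\tfrac13\log(\varepsilon^2N)+O(\log\log N).\tag{3}
$$

Together with the counting bound, Equations (1) and (3) give, for any sequence $\varepsilon=\varepsilon(N)$,

$$
\tilde S_k(N,\varepsilon)=(k-o(1))\log N\quad\Longleftrightarrow\quad\varepsilon\le N^{-1/2+o(1)}.\tag{4}
$$

### 2.1. Two Simple Examples

Without noise, the factor 2 is easy to attain. Activate a uniformly random pair of units. The number of active units has mean 2 and variance 0, so every solution activates exactly one pair. The correlations then fix the probability of each pair, and the entropy is $\log\binom N2$. This argument depends on the variance being zero.

For a noisy example, let $p_0$ be the silent state and suppose that $\varepsilon N\to\infty$. In any solution, a state with at least $k$ active units has probability at most $\varepsilon^k$. By Chebyshev's inequality, such states carry almost all the probability. This gives $(k-o(1))\log(1/\varepsilon)$ bits, which at $\varepsilon=N^{-1/2}$ is half of Equation (1).

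### 2.2. Lower Bound on the Minimum Entropy

The construction has $k$ groups of units, each holding the Hadamard codeword of a hidden label. Extra units record parity checks, so that the pairwise statistics force every solution to stay close to codewords. The correlations of order $k$ across the groups then determine the joint law of the labels, up to a perturbation.

We make this law uniform on a random half of a fixed set. A perturbation can remove probability only from that half. The available perturbations correlate weakly with a random set, so they can remove very little (Appendices A and B).

### 2.3. Upper Bounds on the Minimum Entropy

Let $\mathcal K$ be the cone of polynomials of degree at most $k$ that are nonnegative on $\{\pm1\}^N$. By multilinearity they are nonnegative on $[-1,1]^N$. For a measure $q$, write $q(g)=\sum_xq(x)g(x)$. Both upper bounds use the following reduction.

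**Lemma 1.** Let $\hat p$ be a nonnegative measure on $K$ states. If $\hat p(1)\ge1-\eta$ and $\hat p(g)\le(1+\eta)p(g)$ for all $g\in\mathcal K$, then

$$
\tilde S_k(p)\le\log K+2\eta\log d+1.
$$

*Proof.* The functional $p-\hat p/(1+\eta)$ is nonnegative on $\mathcal K$. By Farkas' lemma and Carathéodory's theorem, it is represented by a nonnegative measure on at most $d$ states. This measure has mass at most $2\eta$. Adding it to $\hat p/(1+\eta)$ gives a solution. The entropy of this mixture is at most one bit plus the weighted entropies of its two components. ∎

An accuracy of $O(1/\log N)$ therefore suffices. For $k=2$ we construct $\hat p$ by sampling, and use the noise to absorb the sampling error (Appendix C). For general $k$ we repeatedly delete a quarter of the support. We show that this can fail only when the support is already small (Appendices D and E).

### 2.4. Implications for Communication

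Albanna et al. ask which measured output statistics guarantee that a device uses its capacity. Equation (2) gives the best guarantee on output entropy that pairwise measurements can supply, over all designs with output error rate $\varepsilon$. Correlations at chance level certify only $\log N+O(1)$ bits [2]. Our design certifies $2\log N-O(\log\log N)$ bits at error rate $N^{-1/2}$.

## 3. Discussion

The counting bound of [2] is more robust than the simple examples suggest. It cannot be improved to leading order until about $\sqrt N$ units are corrupted per observation, whatever fixed order of correlation is measured.

Two gaps remain. We have not determined the $\log\log N$ term in Equation (2). For $k\ge3$ and $\varepsilon=N^{-\alpha}$ with $0<\alpha<1/2$, we place the coefficient of $\log N$ between $k-(1-2\alpha)$ and $k-(1-2\alpha)/3$, but do not determine it.

## Appendix A. Enforcing a Hadamard Code with Pairwise Statistics

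Let $n=2^m$. We use the linearity test of [9], shortened by random selection as in [10].

**Lemma 2.** There is a list of $1024n$ triples $(t,t',t+t')$ in $\mathbb F_2^m$ with the following property. For every $b:\mathbb F_2^m\to\mathbb F_2$, the number of listed triples with $b(t)+b(t')+b(t+t')\ne0$ is at least the Hamming distance from $b$ to the linear functions.

*Proof.* For each $t$, choose 1024 independent uniform values of $t'$. Subtracting a linear function changes neither quantity. We may therefore assume that $b$ is the indicator of a set $B$ whose size $r=\delta n\ge1$ equals the distance.

Suppose $\delta\le1/64$. A triple with $t\in B$ is satisfied only if $t'$ or $t+t'$ lies in $B$, which has probability at most $2\delta$. The probability that at least half of these $1024r$ triples are satisfied is at most $(8\delta)^{512r}\le\delta^{256r}$. There are at most $(e/\delta)^r\le\delta^{-2r}$ sets of size $r$. The total failure probability is at most $\sum_{r\ge1}64^{-254r}<1/2$.

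Suppose $\delta>1/64$, and put $f=(-1)^b$. A uniform triple is violated with probability

$$
\tfrac12\Big(1-\sum_a\hat f(a)^3\Big)\ge\tfrac12\big(1-\max_a\hat f(a)\big)=\delta .
$$

The expected number of violations is thus at least $16n$. By Chernoff's bound, fewer than $8n$ occur with probability at most $e^{-2n}$. A union bound over $2^n$ functions again gives less than $1/2$. ∎

Take the largest $n=2^m$ with $1025kn\le N$. Form $k$ groups, each with $n$ data units $s_t$ and one check unit $c$ for every listed triple. The *codeword* with label $a\in\mathbb F_2^m$ has $s_t=a\cdot t\bmod 2$ and $c=(s_t+s_{t'}+s_{t+t'})/2$. Define the quadratic function

$$
q(x)=\frac1n\sum_{\text{groups}}\ \sum_{\text{triples}}(s_t+s_{t'}+s_{t+t'}-2c)^2 .
$$

For any state $x$, let $a_i(x)$ label a linear function nearest to the data of group $i$. Let $\delta_i(x)$ be the relative distance, and put $\delta(x)=\sum_i\delta_i(x)$. A violated triple contributes at least 1 to the sum, so Lemma 2 gives $\delta\le q$.

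Suppose $p_0$ puts a codeword in every group and leaves the remaining units silent. After noise, each square is at most 9 and is nonzero with probability at most $4\varepsilon$. Hence every $p'$ in the solution space satisfies

$$
\mathbb E_{p'}\,\delta\le p'(q)=p(q)\le C_0\varepsilon,\qquad C_0=36\cdot1024\,k.\tag{A1}
$$

## Appendix B. Proof of the Lower Bound

**The residual tensor.** Let $f_i(t)=(-1)^{s_t}$ be the data of group $i$. Put $h_t=((-1)^{a\cdot t})_a\in\mathbb R^n$ and $\hat f_i=n^{-1}\sum_tf_i(t)h_t$. Then

$$
\hat f_i=e_{a_i}+r_i ,
$$

where $e_{a_i}$ is a coordinate vector and $|r_i|=2\sqrt{\delta_i}$. Moreover, $r_i$ is a combination of the $h_t$ whose coefficients have absolute sum $2\delta_i$. Define

$$
R(x)=\hat f_1\otimes\dots\otimes\hat f_k-e_{a_1}\otimes\dots\otimes e_{a_k}.
$$

**A random test.** Put $\Delta=\min\{n,\lfloor\varepsilon^{-2}(\log N)^{-k-3}\rfloor\}$, which is at least 1 by hypothesis. Choose any $V\subseteq\mathbb F_2^m$ of size $\Delta$, and let

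$$
G=\{(a_1,\dots,a_k):a_1+\dots+a_k\in V\}.
$$

Then $|G|=n^{k-1}\Delta$, and fixing any $k-1$ coordinates leaves exactly $\Delta$ elements of $G$. For independent uniform signs $(\sigma_a)_{a\in G}$, define

$$
T(u_1,\dots,u_k)=\sum_{a\in G}\sigma_a\prod_iu_i(a_i).
$$

Let $L_1$ be the maximum of $|T|$ when one argument is some $h_t$ and the others are coordinate vectors. It is a maximum of $kn^k$ sums of $\Delta$ signs, so $\mathbb EL_1\le C\sqrt{\Delta\log n}$.

Let $L_2$ be the maximum of $|T|$ over unit vectors. We bound it by a standard decomposition into flat vectors (compare [11]). Call a unit vector *flat* if its nonzero entries have equal absolute values.

Fix support sizes $\ell_1,\dots,\ell_k$, with maximum $\ell$. The product of the supports meets $G$ in at most $\Delta\,\ell_1\cdots\ell_k/\ell$ points. On flat vectors of these sizes, $T$ is therefore a signed sum with variance at most $\Delta/\ell$. There are at most $(2n)^{k\ell}$ such tuples. By Hoeffding's inequality, one of them has $|T|>\lambda$ with probability at most $2(2n)^{k\ell}e^{-\ell\lambda^2/(2\Delta)}$. Summing over the $n^k$ choices of sizes shows that the maximum over flat vectors has expectation at most $C\sqrt{\Delta\log n}$.

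A unit vector with sorted absolute entries $u_1^*\ge\dots\ge u_n^*\ge u^*_{n+1}=0$ is a combination of flat vectors with total coefficient

$$
\sum_\ell(u_\ell^*-u_{\ell+1}^*)\sqrt\ell\le\sum_\ell u_\ell^*/\sqrt\ell\le\sqrt{1+\ln n}.
$$

Thus $\mathbb EL_2\le C\sqrt\Delta(\log n)^{(k+1)/2}$.

Now expand $R(x)$ into its $2^k-1$ terms and apply $T$. A term with one residual $r_i$ contributes at most $2\delta_iL_1$. A term with two or more residuals contributes at most $2^k\delta(x)L_2$. So for every $x$,

$$
\Big|\sum_{a\in G}\sigma_aR(x)_a\Big|\le C(L_1+L_2)\,\delta(x).\tag{B1}
$$

**Choosing the distribution.** Let $\mathcal B$ be the set of tensors $\mathbb E_{p'}R$, where $p'$ ranges over all distributions with $\mathbb E_{p'}\delta\le C_0\varepsilon$. This set contains 0 and does not depend on $\sigma$.

The contraction principle [12, Section 4.2] states that, for a bounded set $\mathcal B$ and a 1-Lipschitz function $\varphi$,

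$$
\mathbb E\sup_{B\in\mathcal B}\sum_a\sigma_a\varphi(B_a)\le\mathbb E\sup_{B\in\mathcal B}\sum_a\sigma_aB_a .
$$

Taking $\varphi$ to be the positive part and using Equation (B1), we get

$$
\mathbb E\sup_{B\in\mathcal B}\sum_{a\in G}\sigma_a(B_a)_+\le C\varepsilon\sqrt\Delta(\log N)^{(k+1)/2}\le\frac C{\log N}.
$$

The supremum is nonnegative, so it is at most $4C/\log N$ with probability at least $3/4$. The set $G^+=\{a\in G:\sigma_a=1\}$ has size at least $|G|/2$ with probability at least $1/2$. Fix signs with both properties. Let $\pi$ be uniform on $G^+$, and let $p_0$ be the law of the codewords whose labels are drawn from $\pi$.

**Every solution has large entropy.** Let $p'$ be in the solution space of $p$, and let $\pi'$ be the law of $(a_1(x),\dots,a_k(x))$ under $p'$. The entries of $\hat f_1\otimes\dots\otimes\hat f_k$ have degree $k$, and the mean of this tensor under $p$ is $\rho^k\pi$. Together with Equation (A1), this gives

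$$
B:=\rho^k\pi-\pi'=\mathbb E_{p'}R\in\mathcal B .
$$

Since $\pi'\ge0$, the positive part of $B$ is supported on $G^+$, where $\sigma_a=1$. The total variation distance between $\pi$ and $\pi'$ is therefore

$$
\theta=\sum_a(\pi_a-\pi'_a)_+\le1-\rho^k+\sum_{a\in G}\sigma_a(B_a)_+=O(1/\log N).
$$

By Fano's inequality under an optimal coupling, the entropies of $\pi$ and $\pi'$ differ by at most $\theta k\log n+1=O(1)$. The labels are functions of $x$, so

$$
S(p')\ge S(\pi')\ge\log(n^{k-1}\Delta)-O(1).
$$

This proves Theorem 1. ∎

## Appendix C. The Matching Upper Bound for Pairwise Statistics

The lower bound in Theorem 2 follows from Theorem 1 when $\varepsilon\le(\log N)^{-5/2}$. For larger $\varepsilon$, it follows from the bound $\log N$ for the uniform distribution [2], which is $\varepsilon$-noisy for every $\varepsilon$. The upper bound for $\varepsilon<N^{-1/2}$ is the counting bound. We therefore assume $\varepsilon\ge N^{-1/2}$.

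The statistics of $p$ depend only on those of $p_0$, so we may assume that $p_0$ is supported on at most $d$ states. Index $\mathbb R^{N+1}$ from 0, and put

$$
a=(1,\rho y),\qquad\xi=(0,x-\rho y),\qquad W=\mathbb E\,aa^T+\operatorname{diag}(0,1,\dots,1).
$$

The matrix $W$ is positive definite. Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|E\|_W=\|W^{-1/2}EW^{-1/2}\|$.

Represent $g\in\mathcal K$ as $g(z)=(1,z)^TA(1,z)$, with $A$ symmetric and $A_{ii}=0$ for $i\ge1$. Then $\langle A,W\rangle=\mathbb E\,a^TAa=p(g)$, and

$$
u^TAu\ge0\quad\text{whenever }\max_{i\ge1}|u_i|\le u_0.\tag{C1}
$$

**Lemma 3.** For every matrix $E$, we have $|\langle A,E\rangle|\le C\varepsilon^{-2}(\log N)\,\|E\|_W\,p(g)$.

*Proof.* We use the dual form of the semidefinite bound of [13]. If $B$ is symmetric with zero diagonal and $u^TBu\ge-\beta$ on $\{\pm1\}^{N+1}$, then $B+\operatorname{diag}(c)\succeq0$ for some $c_i\ge0$ with $\sum c_i\le C\beta\log N$.

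Choose $y^*$ with $g(\rho y^*)\le p(g)$. Apply the bound, with $\beta=p(g)$, to the matrix of $s\mapsto g(\rho y^*+\varepsilon s)-g(\rho y^*)$. It shows that

$$
g(z)+c_0+\varepsilon^{-2}\sum_{i\ge1}c_i(z_i-\rho y_i^*)^2\ge0\quad\text{on }\mathbb R^N.
$$

Let $A'\succeq0$ be the matrix of the added terms. Then $A+A'\succeq0$ and $\langle A',W\rangle\le5\varepsilon^{-2}\sum c_i$. Hence

$$
\|W^{1/2}AW^{1/2}\|_*\le\langle A+2A',W\rangle\le C\varepsilon^{-2}(\log N)\,p(g).\qquad∎
$$

**Removing outliers.** Put $\eta=1/\log N$ and $\Lambda=(N+1)\ln(2N)/\eta$. For a set $\Omega$ of values of $y$, let

$$
H=\mathbb E[1_\Omega\,aa^T]+\varepsilon^2W.
$$

As in [14], start with the whole support and repeatedly delete any $y$ with $a^TH^{-1}a>\Lambda$. Deleting a state of probability $w$ multiplies $\det H$ by at most $e^{-w\Lambda}$. Since $\varepsilon^2W\preceq H\preceq2W$ throughout, the deleted probability is at most $\eta$. On the final set $\Omega$ we have $a^TH^{-1}a\le\Lambda$.

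**Sampling.** Put $\delta=\eta^2\varepsilon$. Draw $K=\lceil C\Lambda\delta^{-2}\log N\rceil$ independent copies of $(y,x)$. Let $\hat p$ give weight $1/K$ to each sampled $x$ whose $y$ lies in $\Omega$. Let $E_1$ and $E_2$ be the sample mean minus the expectation of $1_\Omega(a+2\xi)a^T$ and of $1_\Omega\xi\xi^T$, respectively. Since $g(x)=(a+\xi)^TA(a+\xi)$,

$$
\hat p(g)\le p(g)+\langle A,E_1+E_2\rangle.\tag{C2}
$$

Define $v(y)=1_\Omega(y)\,E_1H^{-1}a$. We claim that, with positive probability,

$$
\hat p(1)\ge1-2\eta,\qquad\|W^{-1/2}E_1H^{-1/2}\|\le\delta,\qquad\|E_2\|_W\le\varepsilon\delta,\qquad\max_y\|v(y)\|_\infty\le\delta.\tag{C3}
$$

We use the matrix Bernstein inequality [15]. Suppose $Y$ has dimensions at most $N+1$, with $\|Y\|\le b$ and $\|\mathbb EYY^T\|,\|\mathbb EY^TY\|\le\nu$. Then the mean of $K$ independent copies deviates from $\mathbb EY$ by at most $C(\sqrt{\nu\log N/K}+b\log N/K)$, except with probability $N^{-4}$. The first claim is the scalar case, and the others follow from these estimates.

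- On $\Omega$, the vectors $W^{-1/2}(a+2\xi)$ and $H^{-1/2}a$ have squared lengths $O(\Lambda)$. Their second-moment matrices on $\Omega$ are at most $4I$ and $I$. Thus $b,\nu=O(\Lambda)$.
- We have $|\xi|^2\le4N$, and $\mathbb E|\xi|^2\xi\xi^T$ is diagonal with entries at most $16\varepsilon+16N\varepsilon^2\le32N\varepsilon^2$. Also $\|E_2\|_W\le\|E_2\|$, because row and column 0 of $E_2$ vanish.
- Each coordinate of $v(y)$ is the centered sample mean of a variable bounded by $5\Lambda$, with second moment at most $25\Lambda$. There are at most $(N+1)d$ such coordinates.

**Absorbing the error.** Fix a sample satisfying Equation (C3). Since $\|v/\eta\|_\infty\le\varepsilon$, Equation (C1) applies to $u=a-v/\eta$. Averaging over $y$ gives

$$
\langle A,\mathbb E\,va^T\rangle\le\frac\eta2\,p(g)+\frac1{2\eta}\langle A,\mathbb E\,vv^T\rangle .
$$

Here $\mathbb E\,vv^T\preceq E_1H^{-1}E_1^T\preceq\delta^2W$. Also $\mathbb E\,va^T=E_1-\varepsilon^2E_1H^{-1}W$, and the last term has $W$-norm at most $\varepsilon\delta$. Lemma 3 now gives, for all $g\in\mathcal K$,

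$$
\langle A,E_1+E_2\rangle\le\Big[\frac\eta2+\frac{C\log N}{\varepsilon^2}\Big(\frac{\delta^2}\eta+\varepsilon\delta\Big)\Big]p(g)\le C\eta\,p(g).
$$

By Equation (C2), Lemma 1 applies with $K=O(N\varepsilon^{-2}\log^7N)$. This proves Theorem 2. ∎

## Appendix D. Fluctuations of Random Nonnegative Polynomials

We use the Gaussian comparison theorem of Bizeul and Klartag [16]. Let $X$ be a centered log-concave vector in $\mathbb R^d$ with nonsingular covariance, and let $Z$ be a centered Gaussian with the same covariance. For every nonnegative, convex, positively homogeneous function $\psi$, not necessarily even,

$$
\mathbb E\psi(Z)\le L\,\mathbb E\psi(X),\qquad L=C\log^{c}(d+1),\tag{D1}
$$

where $C$ and $c$ are universal. (If $\psi$ vanishes on a ray, add a small multiple of the Euclidean norm and take a limit.)

Let $g$ be a random element of $\mathcal K$ with a log-concave density and mean $\bar g$. Write the centered Gaussian polynomial with the same covariance as $\gamma(z)=\langle\zeta,\Gamma(z)\rangle$. Here $\zeta$ is a standard Gaussian in $\mathbb R^d$, and $\Gamma$ is an $\mathbb R^d$-valued polynomial of degree at most $k$. Let $\nabla\Gamma$ be its $N\times d$ Jacobian.

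**Lemma 4.** If $\tau>0$ and $\|z\|_\infty\le1-\tau$, then $\|\nabla\Gamma(z)\|_*\le CL\,\bar g(z)/\tau$.

*Proof.* The polynomial $\bar g$ is strictly positive on the cube. Put $\psi(h)=\max_x(-h(x)/\bar g(x))_+$, so that $\psi(g-\bar g)\le1$. The variable $R=\psi(-\gamma)$ satisfies $\gamma\le R\bar g$ on $[-1,1]^N$, and $\mathbb ER\le L$ by Equation (D1).

Each Gaussian $\gamma(x)/\bar g(x)$ has positive part at most $R$, so its variance is at most $2\pi L^2$. The Gaussian Poincaré inequality then gives $\mathbb ER^2\le(1+2\pi)L^2$.

By the singular value decomposition, there are orthonormal $u_1,\dots,u_N$ with $\sum_i\langle u_i,\partial_i\Gamma(z)\rangle=\|\nabla\Gamma(z)\|_*$. The signs $\sigma_i=\operatorname{sign}\langle u_i,\zeta\rangle$ are independent and uniform, and $\mathbb E[\zeta\mid\sigma]=\sqrt{2/\pi}\sum_i\sigma_iu_i$. By multilinearity,

$$
\sqrt{2/\pi}\,\tau\|\nabla\Gamma(z)\|_*=\mathbb E\gamma(z+\tau\sigma)\le\mathbb E[R\,\bar g(z+\tau\sigma)].
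$$

A polynomial of degree $k$ in uniform signs has $L^2$ norm at most $e^k$ times its $L^1$ norm [17, Theorem 9.22]. The $L^1$ norm of $\bar g(z+\tau\sigma)$ is $\bar g(z)$, so the Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma turns a bound on derivatives into a bound on values.

**Lemma 5.** Let $z_1,\dots,z_M\in[-1,1]^N$ and $w_j\ge0$ satisfy $w_j\|\nabla\Gamma(z_j)\|_*\le B$ for all $j$. For each integer $t\ge1$, there is a subspace of $\mathbb R^M$ of codimension at most $5tD$ on which

$$
\Big|\sum_jv_jw_j\Gamma(z_j)\Big|^2\le\frac{2NMB^2}{t^3D}\,|v|^2.
$$

*Proof.* Write $s_r$ for the $r$th largest singular value. Let $A$ have rows $w_j\Gamma(z_j)$, and let $J$ have rows $w_j\partial_i\Gamma(z_j)$, indexed by $(j,i)$. Let $\Pi$ be the orthogonal projection onto $\{(w_jh(z_j))_j:\deg h\le k-1\}$, and put $P=\Pi\otimes I_N$. Then $\operatorname{tr}\Pi\le D$ and $PJ=J$.

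Define $Z$ by $(Zu)_j=\sum_iz_{ji}u_{ji}$. By Euler's identity, $k\Gamma-\sum_iz_i\partial_i\Gamma$ has degree at most $k-1$. Therefore

$$
\operatorname{rank}(kA-ZPJ)\le D.\tag{D2}
$$

Since $\|ZP\|_F^2=\sum_j\Pi_{jj}|z_j|^2\le ND$, we have $s_{tD+1}(ZP)^2\le N/t$.

Let $Q$ be block diagonal, with $j$th block the projection onto the top $\min\{t,N\}$ left singular vectors of $\nabla\Gamma(z_j)$. Then

$$
\|(I-Q)J\|_F^2\le MB^2/t,\qquad\operatorname{tr}(PQP)\le t\sum_j\Pi_{jj}\le tD.
$$

At most $2tD$ eigenvalues of $PQP$ exceed $1/2$. If $Jc$ is orthogonal to their eigenvectors, then $|QJc|^2\le|Jc|^2/2$, and so $|Jc|^2\le2|(I-Q)Jc|^2$. By the min–max principle,

$$
s_{3tD+1}(J)^2\le2\,s_{tD+1}((I-Q)J)^2\le\frac{2MB^2}{t^2D}.
$$

Equation (D2) gives $s_{5tD+1}(A)\le s_{tD+1}(ZP)\,s_{3tD+1}(J)$, which proves the claim. ∎

## Appendix E. Proof of the Upper Bound at Every Order

For a pair $(y,x)$, define the points

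$$
z_\ell=(1-\ell/k)\rho y+(\ell/k)x,\qquad\ell=0,\dots,k.
$$

Given $y$, the coordinates of $z_\ell$ are independent with mean $\rho y$. Hence $\mathbb Eg(z_\ell)=p(g)$ for every $\ell$. By Carathéodory's theorem, there are at most $(k+1)d$ pairs, with weights $w_j>0$, such that $\sum_jw_jg(z_{j\ell})=p(g)$ for all $\ell$ and all $g$ of degree at most $k$.

Put $\eta=(\log N)^{-2}$ and $M_0=C_1(L/\eta)^{2/3}N^{k-1/3}\varepsilon^{-2/3}$, with $C_1$ large. We reduce the number of pairs by partial coloring, a strategy used for spectral sparsification in [18].

**Lemma 6.** Suppose $M\ge M_0$ weighted pairs satisfy $\sum_jw_jg(z_{j\ell})\le2p(g)$ for all $\ell$ and all $g\in\mathcal K$. Define

$$
e_\ell^u(g)=\sum_ju_jw_jg(z_{j\ell}).
$$

Then some $u\in[-1,1]^M$ has at least $M/4$ coordinates equal to $-1$, and satisfies $|e_\ell^u(g)|\le\eta\,p(g)$ for all $\ell$ and all $g\in\mathcal K$.

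*Proof.* The cone $\mathcal K$ is closed, pointed and full-dimensional. For a linear functional $b$ that is positive on $\mathcal K\setminus\{0\}$, consider the barrier [19]

$$
F(b)=\ln\int_{\mathcal K}e^{-b(g)}\,dg.
$$

It is smooth and tends to infinity at the boundary of its domain. Its gradient is $-\bar g$ and its Hessian is the covariance of $g$, both taken under the log-concave density proportional to $e^{-b(g)}$ on $\mathcal K$. The identity $F(rb)=F(b)-d\ln r$ gives $b(\bar g)=d$.

Let $u$ maximize

$$
\frac dM|u|^2-\sum_{\ell,\pm}F(\eta p\mp e_\ell^u)
$$

over the part of $[-1,1]^M$ where all terms are finite. This set is convex, and it contains 0 because $p$ has full support. The maximum exists because $F$ diverges at the boundary. Finiteness gives the required bound on $e_\ell^u$. The objective is even, so it suffices to show that at least half the coordinates of $u$ are $\pm1$. Suppose instead that more than $M/2$ are *free*, meaning that $|u_j|<1$.

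Let $\bar g_{\ell,\pm}$ and $\Gamma_{\ell,\pm}$ belong to the $2(k+1)$ densities at $u$, as in Appendix D. Shrinking $u$ toward 0 cannot increase the objective, so $\sum_{\ell,\pm}\pm e_\ell^u(\bar g_{\ell,\pm})\le2d$. Combining this with $b(\bar g)=d$ gives

$$
\sum_{\ell,\pm}p(\bar g_{\ell,\pm})\le(2k+4)\,d/\eta.\tag{E1}
$$

For every unit vector $v$ supported on the free coordinates, the second-order condition at the maximum is

$$
\frac{2d}M\le\sum_{\ell,\pm}\Big|\sum_jv_jw_j\Gamma_{\ell,\pm}(z_{j\ell})\Big|^2.\tag{E2}
$$

For $r<k$ we have $\|z_{jr}\|_\infty\le1-2\varepsilon/k$, so Lemma 4 applies at $z_{jr}$. Along the line through $z_{j0},\dots,z_{jk}$, a Jacobian has degree at most $k-1$, so its $k$th finite difference vanishes. This expresses the Jacobian at $z_{jk}$ through the other $k$ points. Thus, for every $\ell$,

$$
\|\nabla\Gamma_{\ell,\pm}(z_{j\ell})\|_*\le\frac{CL}\varepsilon\sum_{r<k}\bar g_{\ell,\pm}(z_{jr}).
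$$

Multiply by $w_j$ and sum over $j$, $\ell$ and the sign. By the hypothesis and Equation (E1), the total is at most $CLd/(\varepsilon\eta)$. By Markov's inequality, at least $M/4$ free indices $j$ satisfy

$$
w_j\|\nabla\Gamma_{\ell,\pm}(z_{j\ell})\|_*\le B:=\frac{CLd}{\varepsilon\eta M}\quad\text{for all }\ell\text{ and both signs}.
$$

Apply Lemma 5 on these indices to each $\Gamma_{\ell,\pm}$, with $t=\lfloor M/(50(k+1)D)\rfloor\ge1$. The codimensions add up to at most $M/5$, so the subspaces share a unit vector. For this vector, Equation (E2) gives

$$
\frac dM\le C\,\frac{ND^2B^2}{M^2},\qquad\text{that is,}\qquad M^3\le\frac{CL^2ND^2d}{\varepsilon^2\eta^2}.
$$

Since $ND^2d=O(N^{3k-1})$, this contradicts $M\ge M_0$ when $C_1$ is large. ∎

Replace $w_j$ by $(1+u_j)w_j$, discard the zero weights, and repeat until fewer than $M_0$ pairs remain. This takes $O(\log N)$ rounds. Each round changes $\sum_jw_jg(z_{j\ell})$ by at most $\eta\,p(g)$. The accumulated relative error is therefore $O(1/\log N)$, and the hypothesis of Lemma 6 holds throughout.

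The points $z_{jk}=x_j$ are binary states. With the final weights they define a measure $\hat p$ on fewer than $M_0$ states such that $|\hat p(g)-p(g)|\le Cp(g)/\log N$ for all $g\in\mathcal K$, including $g=1$. Lemma 1 gives

$$
\tilde S_k(p)\le\log M_0+O(1)=k\log N-\tfrac13\log(\varepsilon^2N)+O(\log\log N).
$$

This proves Theorem 3. ∎
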